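# Reweighting is Insufficient for Boosting Real-Valued Base Learners

Claude

*Autonomous unpublished manuscript*

**Abstract.** The refined margin bound of Grønlund, Kamma and Larsen (2020) charges a voting classifier with margin $\theta$, whose base learners have variance $v$, a complexity of $\max\{v/\theta^2,1/\theta\}$. The bound thus stops improving once $v<\theta$. We ask whether learning stops getting easier at that point, and find that the answer depends on how the base learners may be combined. For large finite base classes, we determine the optimal error up to constant factors for linear combinations, for majorities of any fixed odd number of voting classifiers, and for unrestricted predictors. Clipping the base learners removes the term $1/\theta$, while no choice of weights does. We then give the corresponding rates for weak-to-strong learning with a least squares weak learner. To reach error $\varepsilon$, a linear combination needs a number of samples proportional to $\varepsilon^{-2}$, and a majority of $2j-1$ voting classifiers needs $\varepsilon^{-1-1/j}$. With clipping, $\varepsilon^{-1}$ suffices. For binary base learners, in contrast, a majority of three is known to be optimal.

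## 1 Introduction

A boosting algorithm collects base learners from a class $\mathcal H$ of functions $\mathcal X\to[-1,1]$ and typically returns a weighted average of them. Such a *voting classifier* has the form $f=\mathbb E_{h\sim\mathcal Q}[h]$ for a distribution $\mathcal Q$ over $\mathcal H$, and we write $\mathcal C(\mathcal H)$ for the set of all of them. Throughout, $|\mathcal H|=n$, and $S$ consists of $m$ i.i.d. examples from a distribution $\mathcal D$ over $\mathcal X\times\{-1,1\}$. The error of a predictor $F:\mathcal X\to\mathbb R$ is $\mathcal L_{\mathcal D}(F)=\Pr_{\mathcal D}[yF(x)\le0]$, and its training error is $\mathcal L_S(F)$.

For base learners with values in $\{-1,1\}$, averaging is known to be nearly the best one can do. The margin theory of Schapire et al. [SFBL98], sharpened in [Bre99, GZ13] and made tight by Larsen and Schalburg [LS25], shows that a voting classifier with $yf(x)\ge\theta$ on all of $S$ has error $O(\ln n\ln m/(\theta^2m))$. Høgsgaard [Høg26] gave the tight form of this bound for VC classes. Larsen and Ritzert [LR22] showed that the optimal algorithm gains only the logarithmic factor. In expectation, that gain is already achieved by a majority of five [HLM24] or three [HL25] voting classifiers.

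Gradient boosters use real-valued base learners. Grønlund, Kamma and Larsen [GKL20] observed that the trees of LightGBM predict small values almost everywhere and large values on a few points. They proved a bound that benefits from this through the variance
$$\sigma^2_{\mathcal Q}(x)=\mathbb E_{h\sim\mathcal Q}\big[(h(x)-f(x))^2\big].$$
Earlier margin bounds involving this variance are due to Koltchinskii and Panchenko [KP05]. If all training points have margin at least $\theta$ and variance at most $v$, the bound of [GKL20] reads
$$\mathcal L_{\mathcal D}(f)=O\left(\max\left\{\frac v{\theta^2},\frac1\theta\right\}\frac{\ln n\ln m}{m}\right).\tag{1}$$

The two terms in the maximum are of different kinds. The first is a noise-to-signal ratio, unaffected by rescaling all base learners. The second compares the margin to the largest value a base learner can take, however rarely it takes it. Must a learning algorithm pay the second term? And when that term dominates, is averaging still a good way to combine base learners?

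**Remark.** In place of $v$, [GKL20] use $(\mathbb E_{S}[\sigma_{\mathcal Q}^{2p}])^{1/p}$ with $p=\log_2(16m)/2$. Since $m^{1/p}\le4$, this is within a factor 4 of the largest variance on $S$.

### 1.1 Our contribution

**Optimal rates under refined margins.** We show that the term $1/\theta$ is caused by the aggregation rule. An average of *clipped* base learners has error $O((1+v/\theta^2)\ln n/m)$, which is optimal. The best algorithm that outputs a linear combination of the base learners themselves pays an additional
$$\Theta\left(\frac1\theta\min\left\{\frac{\ln n}{m},\sqrt{\frac{v\ln n}{m}}\right\}\right).$$
A square root appears even though some voting classifier is perfect on $\mathcal D$.

**A hierarchy of majorities.** Taking a majority of several voting classifiers improves the exponent $1/2$. It becomes exactly $2/3$ for three voters, $3/4$ for five, and $j/(j+1)$ for $2j-1$. Hence no fixed number of voters is optimal.

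**Weak-to-strong learning by least squares.** Suppose that under every reweighting of the data, some base learner reduces the squared loss by a fraction $\gamma^2$. For large base classes, the numbers of samples needed for expected error $\varepsilon$ are as follows, up to factors depending only on $j$.

| Output | Samples |
|---|---|
| Any linear combination of base learners | $\ln n/(\gamma^2\varepsilon^{2})$ |
| Majority of $2j-1$ voting classifiers | $\ln n/(\gamma^2\varepsilon^{1+1/j})$ |
| Unrestricted (attained with clipping) | $\ln n/(\gamma^2\varepsilon)$ |

The lower bound in the first row applies to every booster that adds up multiples of the base learners it receives, whatever its loss, step sizes, regularizer or number of rounds.

## 2 Insufficiency of reweighting

We begin with an informal account of the obstacle. Measure predictions in units of the margin, so that the signed prediction $z_h$ of a base learner is typically $1$. Suppose the variance must be $O(1)$, but rare values of size $K\gg1$ are allowed. Consider two kinds of points.

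On *ordinary* points, each $z_h$ equals 1 plus independent Cauchy-like noise of scale $1/K$, truncated at $K$. This noise has variance $O(1)$. Averaging does not reduce Cauchy noise, so a vote benefits from the truncation only when its weights are below $1/K$. A vote with larger weights errs with probability about $1/K$.

On *trap* points, a small hidden set of good base learners has $z_h=1$. Every other base learner has $z_h=1-4K$ with probability $1/K$, and $z_h=1$ otherwise. A vote with small weights sees the negative mean and fails. The good base learners cannot be found from fewer than about $K\ln n$ traps, so the traps may have mass about $K\ln n/m$.

Every vote therefore has error about $\min\{1/K,K\ln n/m\}$ or more, which is $\sqrt{\ln n/m}$ for the worst $K$. A majority of $2j-1$ votes replaces $1/K$ by $K^{-j}$. After clipping, both kinds of points are easy.

## 3 Optimal rates

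We use two assumptions on the data. The first is the distributional form of the hypothesis of (1).

**Definition 1.** $\mathcal D$ is *$(\theta,v)$-separable* by $\mathcal H$ if some $f=\mathbb E_{h\sim\mathcal Q}[h]$ satisfies $yf(x)\ge\theta$ and $\sigma_{\mathcal Q}^2(x)\le v$ almost surely.

The second describes a weak learner that fits by weighted least squares, as in [FHT00]. It is a version for classification of the edge of Grubb and Bagnell [GB11].

**Definition 2.** $\mathcal H$ has *edge $\gamma$* on $\mathcal D$ if there is a set $A$ with $\mathcal D(A)=1$ such that, for every finitely supported distribution $P$ on $A$, some $h\in\mathcal H$ and $c\ge0$ satisfy $\mathbb E_P[(y-ch(x))^2]\le1-\gamma^2$.

For $\{-1,1\}$-valued base learners, this is the classical condition $\mathbb E_P[yh(x)]\ge\gamma$.

We compare three families of outputs:

- $\mathrm{Lin}$ consists of the functions $b+\sum_hw_hh$ with arbitrary real coefficients.
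- $\mathrm{Maj}_r$, for odd $r$, consists of the pointwise medians of $r$ voting classifiers. The sign of the median is the majority of the signs, and $\mathrm{Maj}_1=\mathcal C(\mathcal H)$.
- $\mathrm{All}$ consists of all predictors.

For a family $\mathcal F$, let
$$R_{\mathcal F}(\theta,v)=\sup_{|\mathcal H|=n}\ \inf_{\mathcal A}\ \sup_{\mathcal D}\ \mathbb E_{S\sim\mathcal D^m}\big[\mathcal L_{\mathcal D}(\mathcal A(S))\big].$$
Here $\mathcal D$ ranges over $(\theta,v)$-separable distributions, and $\mathcal A$ over possibly randomized learners that know $\mathcal H,\theta,v$ and output a member of $\mathcal F$. Define $R_{\mathcal F}(\gamma)$ in the same way from Definition 2. We abbreviate
$$\beta=\frac{\ln n}{m},\qquad r=2j-1.$$

**Theorem 1.** *Let $m$ exceed a universal constant, and let $n\ge m^8$, $\theta\in(0,1/3]$, $v\in[0,1]$ and $s=v/\theta^2$. Then*
$$R_{\mathrm{All}}(\theta,v)=\Theta\big(\min\{1,(1+s)\beta\}\big),\tag{2}$$
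$$R_{\mathrm{Maj}_r}(\theta,v)=\Theta_r\Big(\min\Big\{1,\ (1+s)\beta+\min\big\{\beta/\theta,\ (s\beta)^{j/(j+1)}\big\}\Big\}\Big),\tag{3}$$
*and $R_{\mathrm{Lin}}(\theta,v)=\Theta(R_{\mathrm{Maj}_1}(\theta,v))$.*

**Theorem 2.** *For the same $m$ and $n$, and every $\gamma\in(0,1/2]$,*
$$R_{\mathrm{All}}(\gamma)=\Theta\big(\min\{1,\beta/\gamma^2\}\big),\qquad R_{\mathrm{Maj}_r}(\gamma)=\Theta_r\big(\min\{1,\beta/\gamma^2\}^{j/(j+1)}\big),$$
*and $R_{\mathrm{Lin}}(\gamma)=\Theta(R_{\mathrm{Maj}_1}(\gamma))$.*

**When the rates agree.** If $v\ge\theta$, all rates in Theorem 1 are of order $\min\{1,s\beta\}$. A single voting classifier is then optimal, and it saves the factor $\ln m$ in (1). The families can differ only where the second term of (1) dominates.

**When they are far apart.** Take $v=\theta^2$ and $m=\theta^{-2}\ln n$. The classical margin bounds are trivial, and (1) gives $O(\theta\ln m)$. The optimal errors are of order $\theta$ for one voter, $\theta^{4/3}$ for three, $\theta^{3/2}$ for five, and $\theta^2$ with clipping.

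**Scope.** We have not optimized the exponent in $n\ge m^8$. Some polynomial relation is necessary, since a consistent member of $\mathrm{Lin}$ has error $O(n\ln m/m)$. For $r\ge3$, our lower bound uses that voting classifiers have nonnegative weights. Finally, the hard class is not closed under clipping. For regression trees, clipping is a change of leaf values, and the lower bound concerns algorithms that only rescale each tree they are given.

**Comparison to earlier work.** The bounds of [KP05, GKL20] hold uniformly over voting classifiers and do not address what the best learner achieves. The lower bounds of [GKL+19, LR22] use binary base learners, for which the gaps above are at most logarithmic. Alon et al. [AGHM21] showed that nonlinear aggregation can reduce the number of calls to a weak learner, whereas our separation is in the number of samples. Large gaps between restricted and unrestricted outputs are known for other losses, for example in logistic regression [FKL+18] and realizable regression [HLZ26]. We know of no earlier polynomial gap in sample complexity between one, three and five voting classifiers in binary classification.

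## 4 Upper bound proofs

The following theorem needs no relation between $n$ and $m$.

**Theorem 3.** *Let $n,m\ge2$. There are learners with the following expected errors.*

1. *For $(\theta,v)$-separable $\mathcal D$ and $s=v/\theta^2$: at most $\frac{16}3(1+s)\beta$, by an average of base learners clipped at $\pm2(\theta+v/\theta)$.*
2. *In the same setting: at most $\frac83\max\{2(1+s),1/\theta\}\beta$, by a voting classifier.*
3. *For edge $\gamma$: $O(\ln(nm/\gamma)/(\gamma^2m))$.*
4. *In either setting: $O\big(r(\beta'+(s\beta')^{j/(j+1)})\big)$, by a member of $\mathrm{Maj}_r$. Here $\beta'=\ln(nm)/m$, and $s=v/\theta^2$ or $s=2/\gamma^2$, respectively.*

This implies all upper bounds in Theorems 1 and 2. Indeed, $\beta'\le2\beta$ when $n\ge m$, and $\mathcal C(\mathcal H)$ is contained in both $\mathrm{Maj}_r$ and $\mathrm{Lin}$. For (3), use the better of parts 2 and 4. When using part 3, we may assume $\gamma^2m\ge1$, since otherwise the claimed rate is constant.

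**Proof overview.** Parts 1–3 run the Prod update [CMS07] only on examples of small margin, in the manner of Winnow [Lit88], and average the iterates [CCG04]. As in Catoni's mean estimator [Cat12], truncation lets a second moment take the place of the range. Part 4 combines the sampling argument of [SFBL98] with the median-of-means principle [NY83].

Write $\operatorname{clip}(u)=\max\{-1/2,\min\{1/2,u\}\}$. For every real $u$,
$$\ln(1+\operatorname{clip}(u))\ge u-u^2.\tag{4}$$
This is standard for $|u|\le1/2$. For $u>1/2$ the right side is below $1/4<\ln(3/2)$, and for $u<-1/2$ it is below $-3/4<-\ln2$.

Given $\lambda>0$ and a finite family $\mathcal G$ of $[-1/2,1/2]$-valued functions, consider the following procedure. Give each $g\in\mathcal G$ weight $1/|\mathcal G|$. For $t=1,\dots,m$, let $f_t$ be the average of $\mathcal G$ under the current normalized weights. If $y_tf_t(x_t)<\lambda$, multiply the weight of each $g$ by $1+y_tg(x_t)$. Output $\bar f=\frac1m\sum_tf_t$.

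**Lemma 4.** *Let $\phi(u)=\max\{0,1-u/\lambda\}$. If some distribution $\mathcal Q$ over $\mathcal G$ satisfies $\mathbb E_{g\sim\mathcal Q}[\ln(1+y_tg(x_t))]\ge\lambda$ for all $t$, then $\sum_t\phi(y_tf_t(x_t))\le\lambda^{-1}\ln|\mathcal G|$.*

*Proof.* Let $I$ be the set of rounds with an update, and $W$ the final total weight. An update multiplies the total weight by $1+y_tf_t(x_t)$, so $\ln W\le\sum_{t\in I}y_tf_t(x_t)$. Also, $\ln W$ is at least the logarithm of each final weight. Averaging these logarithms under $\mathcal Q$ gives $\ln W\ge\lambda|I|-\ln|\mathcal G|$. Hence $\sum_{t\in I}(\lambda-y_tf_t(x_t))\le\ln|\mathcal G|$. Rounds outside $I$ contribute zero. ∎

Let $(x,y)\sim\mathcal D$ be a test example. Allow $\mathcal G$ to be a family of functions on the unordered set $\{x_1,\dots,x_m,x\}$ that is determined by this set. Exchanging $(x_t,y_t)$ with $(x,y)$ changes neither $\mathcal G$ nor $f_t$. So if the hypothesis of Lemma 4 holds almost surely and always $|\mathcal G|\le M$, convexity of $\phi$ gives
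$$\Pr[y\bar f(x)\le0]\le\frac1m\sum_t\mathbb E[\phi(yf_t(x))]=\frac1m\sum_t\mathbb E[\phi(y_tf_t(x_t))]\le\frac{\ln M}{\lambda m}.\tag{5}$$

*Proof of parts 1 and 2.* Let $0<\eta\le\eta_0:=1/(4\theta(1+s))$ and $\mathcal G=\{\operatorname{clip}(\eta h):h\in\mathcal H\}$. Take $\mathcal Q$ and $f$ from Definition 1, and fix an example satisfying its two inequalities. For $h\sim\mathcal Q$, the variable $Z=yh(x)-yf(x)+\theta$ satisfies $Z\le yh(x)$, $\mathbb EZ=\theta$ and $\mathbb EZ^2\le\theta^2(1+s)$. Since clip is odd and nondecreasing, (4) gives
$$\mathbb E\big[\ln(1+y\operatorname{clip}(\eta h(x)))\big]\ge\eta\theta-\eta^2\theta^2(1+s)\ge\tfrac34\eta\theta.$$
Thus (5) holds with $\lambda=3\eta\theta/4$ and $M=n$. Part 1 follows by outputting $\bar f/\eta$ with $\eta=\eta_0$. For part 2, take $\eta=\min\{\eta_0,1/2\}$. Then no value is clipped, so $\bar f/\eta\in\mathcal C(\mathcal H)$. ∎

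For the edge condition we need an analogue of the duality between edges and margins.

**Claim 5.** *Suppose $\mathcal H$ has edge $\gamma$, and let $A_0\subseteq A$ be finite. There is a finitely supported distribution over pairs $(c,h)\in[0,\infty)\times\mathcal H$ such that, for every $(x,y)\in A_0$, the variable $Z=cyh(x)$ satisfies $\mathbb E[2Z-Z^2]\ge\gamma^2/2$.*

*Proof.* Each pair $(c,h)$ defines a vector in $\mathbb R^{A_0}$ with entries $2Z-Z^2=1-(y-ch(x))^2$. If the claim fails, the convex hull of these vectors misses the open orthant in which all entries exceed $\gamma^2/2$. A separating hyperplane has a nonnegative normal, which we scale to a distribution $P$ on $A_0$. Then $\mathbb E_P[(y-ch(x))^2]\ge1-\gamma^2/2$ for all $(c,h)$, contradicting Definition 2. ∎

*Proof of part 3.* Let $\kappa(u)$ be $\operatorname{clip}(u)$ rounded towards zero to a multiple of $\gamma^2/32$. As $c$ increases from 0, the value $\kappa(ch(x)/2)$ changes at most $16/\gamma^2$ times. The functions $\kappa(ch/2)$ therefore have at most
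$$M(\ell)=n(1+16\ell/\gamma^2)\tag{6}$$
distinct restrictions to any $\ell$ points. To predict at $x$, run the procedure with $\mathcal G$ the set of their restrictions to $\{x_1,\dots,x_m,x\}$.

Apply Claim 5 to the training examples. The function $\kappa$ is odd, and $\ln(1+u)$ is 2-Lipschitz on $[-1/2,1/2]$. By (4), each training example satisfies
$$\mathbb E[\ln(1+\kappa(Z/2))]\ge\tfrac14\mathbb E[2Z-Z^2]-\gamma^2/16\ge\gamma^2/16.$$
Now use (5) with $\lambda=\gamma^2/16$ and $M=M(m+1)$. ∎

Part 4 uses the relative deviation bound of Vapnik and Chervonenkis, see [BBL05, Theorem 5.1]. It implies the following. If the error sets of a family of predictors have at most $\Pi$ traces on any $2m$ examples, then with probability at least $1-\delta$, every $F$ in the family has $\mathcal L_{\mathcal D}(F)\le2\mathcal L_S(F)+4\ln(4\Pi/\delta)/m$. Integrating over $\delta$, any $\hat F$ chosen from the family satisfies
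$$\mathbb E[\mathcal L_{\mathcal D}(\hat F)]\le2\,\mathbb E[\mathcal L_S(\hat F)]+4\ln(4e\Pi)/m.\tag{7}$$

*Proof of part 4.* The learner minimizes the training error over medians of $r$ voting classifiers, each supported on at most $k$ base learners. For a fixed support, the error sets of one voter are homogeneous halfspaces in the vector $(yh_i(x))_{i\le k}$. The median errs exactly when at least $j$ voters do. Sauer's lemma thus gives $\Pi\le(n(2m+1))^{rk}$.

In both settings there is a distribution over pairs $(c,h)$ such that, on every training example, $Z=cyh(x)$ has $\mathbb EZ>0$ and $\operatorname{Var}Z\le s(\mathbb EZ)^2$. For separable $\mathcal D$, take $c=1$ and $h\sim\mathcal Q$. For edge $\gamma$, Claim 5 gives
$$2\,\mathbb EZ\ge\gamma^2/2+\mathbb EZ^2\ge\sqrt{2\gamma^2\,\mathbb EZ^2}.$$

Form $r$ independent sums, each of $k$ independent draws $ch$. By Chebyshev's inequality, one sum errs on a given training example with probability at most $s/k$. So at least $j$ of them err with probability at most $\binom rj(s/k)^j\le(4s/k)^j$. Normalize each sum to a voting classifier. A sum whose coefficients all vanish errs everywhere and may be replaced arbitrarily. It follows that the minimum training error is at most $(4s/k)^j$.

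By (7), the expected error is $O((4s/k)^j+rk\beta')$. Choose $k=1+\lfloor4s^{j/(j+1)}(\beta')^{-1/(j+1)}\rfloor$. Then $4s/k\le(s\beta')^{1/(j+1)}$ and $k\beta'\le\beta'+4(s\beta')^{j/(j+1)}$, as required. ∎

**Remark (a booster).** The learners above enumerate $\mathcal H$. A clipped form of Gentle AdaBoost [FHT00] needs only calls to a weak learner, and comes within a factor $O(\ln m)$ of part 3.

Start from $F=0$. In each round, weight the training examples proportionally to $e^{-y_iF(x_i)}$, obtain $(c,h)$ as in Definition 2, and add $\kappa(ch/2)$ to $F$. The same three cases as for (4) show that $e^{-\operatorname{clip}(u)}\le1-u+u^2$ for all real $u$. Each round therefore multiplies $\sum_ie^{-y_iF(x_i)}$ by at most $e^{\gamma^2/32}(1-\gamma^2/4)\le e^{-\gamma^2/5}$. After $T=\lceil5\gamma^{-2}\ln(2m)\rceil$ rounds, the training error is zero. By (6) we may take $\Pi=M(2m)^T$ in (7), which gives expected error $O(\ln m\ln(nm/\gamma)/(\gamma^2m))$.

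## 5 Lower bound proofs

A single base class gives all our lower bounds.

**Theorem 6.** *Let $m,n,\theta,v,s$ be as in Theorem 1. Let $\mathcal X=[-1,1]^n$, and let $\mathcal H$ consist of the coordinate functions $h_i(x)=x_i$. For every learner there is a $(\theta,v)$-separable distribution on which its expected error is at least of the order of*

1. *the right side of (2), for arbitrary outputs;*
2. *the right side of (3), for outputs in $\mathrm{Maj}_r$, and the same with $j=1$ for outputs in $\mathrm{Lin}$.*

*If $s\ge2$, then $\mathcal H$ also has edge $s^{-1/2}$ on this distribution.*

This gives the lower bounds of Theorem 1. For those of Theorem 2, take $\theta=\min\{1/3,\gamma,\beta\}$ and $v=\theta^2/\gamma^2$, so that $s=\gamma^{-2}\ge4$ and $\beta/\theta\ge1$.

The plan is to exhibit a distribution on which *every* permitted output has large error. We then make it separable by modifying a random set of base learners, so few that the change cannot be detected.

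Fix $\alpha\in[0,1]$ and three distributions $\mu_0,\mu_1,\nu$ on $[-\frac1{2\theta},\frac1{2\theta}]$. For $G\subseteq[n]$, define $\mathcal D_G$ as follows.

- Draw a uniform label $y$ and, independently, a type that is 1 with probability $\alpha$ and 0 otherwise.
- Given the type, draw $z_1,\dots,z_n$ independently. For type 0, all $z_i\sim\mu_0$. For type 1, $z_i\sim\nu$ if $i\in G$ and $z_i\sim\mu_1$ otherwise.
- Output $(x,y)$ with $x=2\theta yz$. Thus $yh_i(x)=2\theta z_i$.

**Lemma 7.** *Let $0\le u\le m$. Suppose that $\mu_0$ and $\nu$ both have mean 1, variance at most $u/8$, and support within distance $\sqrt{um}$ of 1. Suppose also that $\alpha\chi^2(\nu\|\mu_1)\le\beta/8$. Then for every learner with outputs in a family $\mathcal F$, there is a $(\theta,u\theta^2)$-separable distribution on which its expected error is at least*
$$\inf_{F\in\mathcal F}\mathcal L_{\mathcal D_\emptyset}(F)-1/m.$$
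*If $u\ge2$, then $\mathcal H$ has edge $u^{-1/2}$ on this distribution.*

The second lemma makes the dilemma of Section 2 precise.

**Lemma 8.** *Let $K\ge2$ and $\rho\in(0,1]$. Let $\mu_0$ be the law of $1+\xi$, where $\xi$ is symmetric and $|\xi|=\min\{K,\rho/U\}$ for $U$ uniform on $(0,1)$. Let $\mu_1$ be the law of $1-4KB$, where $B$ is Bernoulli with mean $1/K$. Then every $w\in\mathbb R^n$ satisfies*
$$\Pr_{z\sim\mu_0^n}[\langle w,z\rangle\le0]\ge\frac\rho{12}\qquad\text{or}\qquad\Pr_{z\sim\mu_1^n}[\langle w,z\rangle\le0]\ge\frac1{34}.$$

We derive the theorem from the lemmas before proving them.

*Proof of Theorem 6, part 1.* Let $u=\min\{s,m\}$ if $s\ge1$, and $u=0$ otherwise. Put $a=\sqrt{1+u/8}$. Let $\mu_0$ be the point mass at 1, let $\mu_1$ be uniform on $\{-a,a\}$, and let $\nu$ be the law on $\{-a,a\}$ with mean 1. These have the permitted range, because $(2\theta a)^2\le4\theta^2+v/2<1$.

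The variance of $\nu$ is $u/8$, and $\chi^2(\nu\|\mu_1)=a^{-2}$. The support condition holds since $a+1\le\sqrt{um}$ when $u\ge1$, while $\nu$ is the point mass at 1 when $u=0$. So Lemma 7 applies with $\alpha=\min\{1,a^2\beta/8\}$.

Under $\mathcal D_\emptyset$, conditioned on type 1, the label is independent of $x$. Every predictor thus has error at least $\alpha/2$. As $\alpha\ge(\ln m)/m\ge4/m$, the lemma gives expected error at least $\alpha/4=\Omega(\min\{1,(1+s)\beta\})$. Since $u\le s$, the separability and edge requirements are met. ∎

*Proof of Theorem 6, part 2.* Set
$$K=\min\Big\{\frac1{8\theta},\ s^{j/(j+1)}\beta^{-1/(j+1)}\Big\},\qquad\text{so that}\qquad K\beta=\min\Big\{\frac\beta{8\theta},\ (s\beta)^{j/(j+1)}\Big\}.$$
If $K<\max\{2,s\}$, then $K\beta\le2(1+s)\beta$ and part 1 suffices. Assume therefore that $K\ge\max\{2,s\}$. Then $s>0$, and $s\le K\le s(s\beta)^{-1/(j+1)}$ shows that $s\beta\le1$. Consequently
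$$s\le m,\qquad K\beta\le1,\qquad K\le\sqrt{s/\beta}\le\sqrt{sm},\qquad(s/K)^j\ge(s\beta)^{j/(j+1)}\ge K\beta.\tag{8}$$

Take $\mu_0,\mu_1$ from Lemma 8 with $\rho=s/(16K)$. Let $\nu$ be the point mass at 1, and let $\alpha=K\beta/16$. All values are at most $4K\le1/(2\theta)$ in absolute value. Moreover,
$$\mathbb E\xi^2\le\int_0^K2t\cdot\frac\rho t\,dt=\frac s8,\qquad\alpha\chi^2(\nu\|\mu_1)=\frac\alpha{K-1}\le\frac\beta8.$$
Together with (8), this verifies the hypotheses of Lemma 7 for $u=s$.

Let $F\in\mathrm{Maj}_r$ have weight vectors $w^1,\dots,w^r\ge0$. Some $j$ of them satisfy the same alternative of Lemma 8, and $F$ errs whenever these $j$ voters all err. The events $\{\langle w^i,z\rangle\le0\}$ are decreasing in $z$. By Harris' inequality [Har60], under a product measure the probability of an intersection of decreasing events is at least the product of their probabilities. Using (8) and $\alpha\le1/16$, we obtain
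$$\mathcal L_{\mathcal D_\emptyset}(F)\ge\min\Big\{(1-\alpha)\Big(\frac{s}{192K}\Big)^j,\ \frac\alpha{34^j}\Big\}\ge\frac{K\beta}{16\cdot192^j}.$$

For $F=b+\sum_iw_ih_i\in\mathrm{Lin}$, we have $yF(x)=yb+2\theta\langle w,z\rangle$. The event $yb\le0$ has probability at least $1/2$ and is independent of $z$. Lemma 8 allows signed weights, so the same bound holds with $j=1$ and an additional factor $1/2$.

In both cases Lemma 7 gives expected error at least $c_rK\beta-1/m$, where $c_r=1/(32\cdot192^j)$. If $c_rK\beta<2/m$, then $K\beta=O_r(\beta)$ and part 1 again suffices. Otherwise the error is at least $c_rK\beta/2$. The harder of this distribution and the one from part 1 then gives (3). ∎

It remains to prove the two lemmas. The first uses the second moment method for sparse mixtures, which goes back to Ingster [Ing97].

*Proof of Lemma 7.* Include each $i\in[n]$ in $G$ independently with probability $\pi=n^{-3/4}$. Let $\mathcal M$ be the law of $m+1$ i.i.d. examples from $\mathcal D_G$, averaged over $G$.

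We first compare $\mathcal M$ with $\mathcal D_\emptyset^{m+1}$. Condition on all labels and types, which have the same law in both experiments, and let $t$ be the number of examples of type 1. In both experiments, the $n$ columns of the $(m+1)\times n$ matrix of $z$-values are then independent. Under $\mathcal D_\emptyset^{m+1}$, each column has a product law $P$. Under $\mathcal M$, it has law $(1-\pi)P+\pi P'$, where $P'$ replaces the $t$ factors $\mu_1$ by $\nu$. Writing $\chi=\chi^2(\nu\|\mu_1)$,
$$\mathrm{KL}\big((1-\pi)P+\pi P'\,\|\,P\big)\le\pi^2\chi^2(P'\|P)\le\pi^2(1+\chi)^t.$$
Sum over the columns and average over $t\sim\mathrm{Bin}(m+1,\alpha)$. Forgetting the types cannot increase the divergence, so
$$\mathrm{KL}(\mathcal M\,\|\,\mathcal D_\emptyset^{m+1})\le n\pi^2(1+\alpha\chi)^{m+1}\le n^{-1/2}e^{(m+1)\beta/8}\le n^{-1/4}\le m^{-2}.$$
By Pinsker's inequality, the total variation distance is at most $1/(\sqrt2\,m)$.

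Next we enforce separability. Since $\mathbb E|G|=n^{1/4}\ge m^2$, we have $|G|\ge m^2/2$ except with probability at most $e^{-m^2/8}$. Fix such a $G$, and call an example *regular* if
$$\frac1{|G|}\sum_{i\in G}z_i\ge\frac12\qquad\text{and}\qquad\frac1{|G|}\sum_{i\in G}(z_i-1)^2\le\frac u4.\tag{9}$$
If $u=0$, this holds almost surely under $\mathcal D_G$. Otherwise, condition on the type, so that the $z_i$ with $i\in G$ are i.i.d. from $\mu_0$ or from $\nu$. They have variance at most $m/8$ and deviate from their mean by at most $m$. By Bernstein's inequality, the first condition fails with probability at most $e^{-3|G|/(7m)}$. The variables $(z_i-1)^2/(um)$ lie in $[0,1]$ and have mean at most $1/(8m)$. By a Chernoff bound, the second condition fails with probability at most $e^{-|G|/(24m)}$. An example is thus irregular with probability at most $2e^{-m/48}$.

Let $\mathcal D'_G$ be $\mathcal D_G$ conditioned on regularity. By (9), the uniform distribution on $\{h_i:i\in G\}$ has margin at least $\theta$ and variance at most $u\theta^2$ on every regular example. So $\mathcal D'_G$ is $(\theta,u\theta^2)$-separable.

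If $u\ge2$, put $c=2/u\le1$. Expanding $1-cz_i=(1-c)-c(z_i-1)$ and using (9) gives
$$\frac1{|G|}\sum_{i\in G}\Big(y-\frac c{2\theta}h_i(x)\Big)^2=\frac1{|G|}\sum_{i\in G}(1-cz_i)^2\le(1-c)^2+c(1-c)+\frac{c^2u}4=1-\frac1u.$$
Under any distribution on regular examples, some $i\in G$ therefore has expected squared loss at most $1-1/u$. This is edge $u^{-1/2}$.

Finally, let $\mathcal M'$ be the law of $m+1$ i.i.d. examples from $\mathcal D'_G$, where $G$ is conditioned on $|G|\ge m^2/2$. For large $m$, its total variation distance from $\mathcal D_\emptyset^{m+1}$ is at most
$$\frac1{\sqrt2\,m}+e^{-m^2/8}+2(m+1)e^{-m/48}\le\frac1m.$$
Consider the event that the learner, trained on the first $m$ examples, errs on the last one. Under $\mathcal D_\emptyset^{m+1}$, it has probability at least $\inf_{F\in\mathcal F}\mathcal L_{\mathcal D_\emptyset}(F)$. Under $\mathcal M'$, its probability is the average over $G$ of the learner's expected error on $\mathcal D'_G$. Some $G$ attains at least this average, which proves the lemma. ∎

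*Proof of Lemma 8.* If $\sum_iw_i\le0$, then by symmetry of $\xi$ the first probability is at least $1/2$. Otherwise rescale so that $\sum_iw_i=1$, and let $J=\{i:|w_i|\ge1/K\}$.

Suppose first that $\sum_{i\in J}|w_i|\ge1/2$. For $i\in J$, the truncation at $K$ does not affect the event $|w_i\xi_i|\ge1$, which thus has probability $\min\{1,\rho|w_i|\}$. At least one of these independent events occurs with probability at least $1-e^{-\rho/2}\ge\rho/3$. Condition on magnitudes $|\xi_1|,\dots,|\xi_n|$ for which this happens, say at index $i$. With probability $1/2$ we have $w_i\xi_i\le-1$. Independently, with probability at least $1/2$, we have $\sum_{\ell\ne i}w_\ell\xi_\ell\le0$. Hence $\langle w,z\rangle=1+\sum_\ell w_\ell\xi_\ell\le0$ with probability at least $\rho/12$.

Suppose now that $\sum_{i\in J}|w_i|<1/2$. Then $|J|<K/2$ and $\sum_{i\notin J}w_i>1/2$. Write $z_i=1-4KB_i$. With probability at least $1/2$, all $B_i$ with $i\in J$ vanish. On this event,
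$$\langle w,z\rangle=1-4\sum_{i\notin J}w_i-4Y\le-1-4Y,\qquad\text{where}\quad Y=\sum_{i\notin J}Kw_i\Big(B_i-\frac1K\Big).$$
Since $Y$ is independent of that event, it suffices to show that $\Pr[Y\ge-1/4]\ge1/17$.

The variable $Y$ is a sum of independent centered terms of absolute value at most 1. Let $\tau^2$ be its variance. If $\tau\le1$, Cantelli's inequality gives
$$\Pr[Y\le-1/4]\le\frac{\tau^2}{\tau^2+1/16}\le\frac{16}{17}.$$
If $\tau>1$, then $\mathbb EY^4\le3\tau^4+\tau^2\le4\tau^4$, and Hölder's inequality gives $\mathbb E|Y|\ge\tau^3/\sqrt{\mathbb EY^4}\ge\tau/2$. As $Y$ is centered, $\mathbb E[\max\{Y,0\}]\ge\tau/4$. By Cauchy–Schwarz, $\Pr[Y>0]\ge1/16$. This proves the lemma, and with it Theorem 6. ∎

## References

- [AGHM21] N. Alon, A. Gonen, E. Hazan, S. Moran. Boosting simple learners. STOC 2021.
- [BBL05] S. Boucheron, O. Bousquet, G. Lugosi. Theory of classification: a survey of some recent advances. ESAIM Probab. Stat., 2005.
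- [Bre99] L. Breiman. Prediction games and arcing algorithms. Neural Computation, 1999.
- [Cat12] O. Catoni. Challenging the empirical mean and empirical variance: a deviation study. Ann. Inst. H. Poincaré Probab. Stat., 2012.
- [CCG04] N. Cesa-Bianchi, A. Conconi, C. Gentile. On the generalization ability of on-line learning algorithms. IEEE Trans. Inf. Theory, 2004.
- [CMS07] N. Cesa-Bianchi, Y. Mansour, G. Stoltz. Improved second-order bounds for prediction with expert advice. Machine Learning, 2007.
- [FHT00] J. Friedman, T. Hastie, R. Tibshirani. Additive logistic regression: a statistical view of boosting. Ann. Statist., 2000.
- [FKL+18] D. Foster, S. Kale, H. Luo, M. Mohri, K. Sridharan. Logistic regression: the importance of being improper. COLT 2018.
- [GB11] A. Grubb, J. A. Bagnell. Generalized boosting algorithms for convex optimization. ICML 2011.
- [GKL+19] A. Grønlund, L. Kamma, K. G. Larsen, A. Mathiasen, J. Nelson. Margin-based generalization lower bounds for boosted classifiers. NeurIPS 2019.
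- [GKL20] A. Grønlund, L. Kamma, K. G. Larsen. Margins are insufficient for explaining gradient boosting. NeurIPS 2020.
- [GZ13] W. Gao, Z.-H. Zhou. On the doubt about margin explanation of boosting. Artificial Intelligence, 2013.
- [Har60] T. E. Harris. A lower bound for the critical probability in a certain percolation process. Proc. Cambridge Philos. Soc., 1960.
- [HL25] M. M. Høgsgaard, K. G. Larsen. Improved margin generalization bounds for voting classifiers. COLT 2025.
- [HLM24] M. M. Høgsgaard, K. G. Larsen, M. E. Mathiasen. The many faces of optimal weak-to-strong learning. NeurIPS 2024.
- [HLZ26] M. M. Høgsgaard, K. G. Larsen, L.-Y. Zou. The interplay between interpolation and aggregation in regression: optimal sample complexity. arXiv:2605.29819.
- [Høg26] M. M. Høgsgaard. Tight generalization bound for AdaBoost. arXiv:2607.26838.
- [Ing97] Yu. I. Ingster. Some problems of hypothesis testing leading to infinitely divisible distributions. Math. Methods Statist., 1997.
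- [KP05] V. Koltchinskii, D. Panchenko. Complexities of convex combinations and bounding the generalization error in classification. Ann. Statist., 2005.
- [Lit88] N. Littlestone. Learning quickly when irrelevant attributes abound. Machine Learning, 1988.
- [LR22] K. G. Larsen, M. Ritzert. Optimal weak to strong learning. NeurIPS 2022.
- [LS25] K. G. Larsen, N. Schalburg. Tight margin-based generalization bounds for voting classifiers over finite hypothesis sets. arXiv:2511.20407.
- [NY83] A. Nemirovski, D. Yudin. Problem Complexity and Method Efficiency in Optimization. Wiley, 1983.
- [SFBL98] R. Schapire, Y. Freund, P. Bartlett, W. S. Lee. Boosting the margin: a new explanation for the effectiveness of voting methods. Ann. Statist., 1998.
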